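# Safe Fenchel counterparts of uncertain inequalities with a smooth nonconcave term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal, den Hertog and Vial proved that a robust inequality which is concave in the uncertain parameters is equivalent, under a regularity condition, to one inequality in a support function and a concave conjugate. We extend their theorem to a concave term plus a smooth term that need not be concave. The uncertainty region is any compact convex subset of the convex hull of $K$ given points, and the second term must have bounded curvature on that hull. We construct an explicit system that implies the robust constraint and accepts every decision satisfying it with slack $\varepsilon$. The system is convex if both terms are convex in the decision, and it is exact if the second term vanishes. For a fixed curvature bound it has $K^{O(1/\varepsilon)}$ inequalities if the second term is convex in the parameters, and $K^{O(\ln K/\varepsilon^2)}$ in general. Among counterparts that use the concave term through finitely many evaluations of it or of its conjugate, both exponents are worst-case optimal up to constant factors, the second one for large $K$.

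**Keywords:** robust counterpart, Fenchel duality, nonconcave uncertainty, safe approximation, lower bounds

## 1 Introduction

Robust Optimization requires a constraint $f(a,x)\le 0$ to hold for all $a$ in an uncertainty region; see [3]. To use this semi-infinite condition in a model, one replaces it by finitely many convex constraints. Theorem 2 of Ben-Tal, den Hertog and Vial [4] does so when $f$ is concave in $a$. It applies to every compact convex region, and it separates the computations for the region from those for the function. Later work added unbounded regions [25], a conic calculus [13], and Fenchel duals without regularity conditions [22]. These results still require concavity.

In this paper we allow $f=g+h$, where $g$ is concave in $a$, possibly nonsmooth, and $h$ is smooth or close to a smooth function. Let the region lie in the convex hull $P$ of $K$ points, and let $D^2$ bound the absolute second derivatives of $h$ on $P$ along differences of points of $P$. For each $k\ge1$ we give a safe system of at most $2K^{k+1}$ inequalities. Its additive conservatism is

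- zero if $h=0$, which is the theorem of [4];
- at most $D^2/(k+1)$ if $h$ is convex in $a$;
- at most $3D^2\sqrt{\ln K/(k+1)}$ in general.

We prove matching lower bounds on the exponent of the size for counterparts that use $g$ through finitely many evaluations. We also show that, in this class, some conservatism is unavoidable.

Let us compare this with earlier work. For nonconcave uncertainty, exact counterparts and tightness factors are known for special pairs of functions and regions, such as a quadratic with ellipsoids or a separable function with a box [3, 4]. Roos et al. [21] and Bertsimas et al. [6] give general safe approximations for constraints that are convex in $a$, and [6] gives a sequence of them. To our knowledge, these come without a dimension-free error bound for general regions.

More is known about maximizing one fixed function. There are polynomial schemes for polynomials of fixed degree on the simplex [7, 15]. Maurey's sampling method gives schemes for bilinear problems and for norms [2, 10], and quasi-polynomial schemes for fixed-degree polynomials are developed in [5]. De Finetti hierarchies give the rate $\sqrt{\ln K/k}$ for certain bilinear problems [9], and the rate $k^{-1/2}$, with a constant depending on the bodies, for separately affine functions on general convex bodies [24]. We do not claim these rates as new in those settings.

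A robust counterpart must also be convex in $x$. For example, a smooth convex $h$ can be approximated by its tangent planes at sampled points, but the tangent $(2ab-b^2)x^2$ of $a^2x^2$ at $a=b$ need not be convex in $x$. Our system uses only values of $h$ at fixed scenarios, and it treats an arbitrary concave term without error.

The proofs borrow several ideas. The multipliers are indexed as in the Pólya and Sherali–Adams hierarchies [15, 23]. The convex case uses a leave-one-out argument familiar from learning theory [8]. The general case adapts the entropy argument of [9, 19] to smooth functions.

Section 2 presents the counterpart and the main theorem. Section 3 evaluates its error for several classes of constraints. Section 4 contains the lower bounds. The duality and sampling lemmas are in the appendices.

**Notation.** The support function of a set $S$ and the partial concave conjugate of $g$ are
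$$\delta^*(y|S)=\sup_{\zeta\in S}y^T\zeta,\qquad g_*(v,x)=\inf_a\{a^Tv-g(a,x)\}.$$
We write $\mathrm{ri}$ for the relative interior, $\Delta_K$ for the probability simplex in $\mathbb R^K$, and $e^i$ for its vertices. The set $I_k$ consists of the nonnegative integer $K$-vectors with sum $k$, so $|I_k|=\binom{K+k-1}{k}\le K^k$.

## 2 Robust counterpart of a nonconcave inequality

As in [4], let $U=\{a^0+A\zeta\mid\zeta\in Z\}\subset\mathbb R^m$, where $Z\subset\mathbb R^L$ is convex and compact and $0\in\mathrm{ri}(Z)$. We study
$$(RC)\qquad F(x):=\sup_{a\in U}\{g(a,x)+h(a,x)\}\le0,$$
where $g(\cdot,x):\mathbb R^m\to\mathbb R\cup\{-\infty\}$ is concave. The nominal vector $a^0$ is *regular* if it lies in $\mathrm{ri}(\mathrm{dom}\,g(\cdot,x))$ for every $x$.

Fix points $z^1,\dots,z^K\in\mathbb R^L$, $K\ge2$, and a compact convex set $\Lambda\subset\Delta_K$ such that
$$Z\subset\Big\{\sum_i\lambda_iz^i\ \Big|\ \lambda\in\Lambda\Big\}.\tag{1}$$
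We take $\Lambda=\Delta_K$ except in Example 7. Put
$$P=\mathrm{conv}\{z^1,\dots,z^K\},\qquad g_x(\zeta)=g(a^0+A\zeta,x),\qquad h_x(\zeta)=h(a^0+A\zeta,x).$$
We assume that $h_x$ is real-valued on all of $P$. For $\alpha\in I_k$, let $\zeta^\alpha=\frac1k\sum_i\alpha_iz^i$.

The counterpart of level $k\ge1$ and margin $\eta\ge0$ has variables $v^\alpha\in\mathbb R^m$, $w^\alpha\in\mathbb R^L$ and $r^\alpha\in\mathbb R^K$ for $\alpha\in I_k$. We denote it by $(FRC_k)$. Its constraints are
$$(a^0)^Tv^\alpha+\delta^*(A^Tv^\alpha+w^\alpha|Z)+\delta^*(r^\alpha|\Lambda)-g_*(v^\alpha,x)\le0,\qquad\alpha\in I_k,\tag{2}$$
$$h(a^0+A\zeta^\beta,x)+\eta\le\sum_{i:\,\beta_i>0}\frac{\beta_i}{k+1}\Big((w^{\beta-e^i})^Tz^i+r_i^{\beta-e^i}\Big),\qquad\beta\in I_{k+1}.\tag{3}$$

**Definition 1** *A system has* tolerance $\varepsilon$ *at $x$ if*
$$F(x)\le-\varepsilon\ \Longrightarrow\ \text{the system is solvable for this }x\ \Longrightarrow\ F(x)\le0.$$
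*The second implication is called* safety.

**Definition 2** *A* smooth model *of $h_x$ consists of a function $\varphi$ that is differentiable near $P$, a number $\tau\ge0$ and a seminorm $\|\cdot\|$, such that for all $\zeta,\zeta'\in P$*
$$\varphi(\zeta)\le h_x(\zeta)\le\varphi(\zeta)+\tau,$$
$$|\varphi(\zeta')-\varphi(\zeta)-\nabla\varphi(\zeta)^T(\zeta'-\zeta)|\le\tfrac12\|\zeta'-\zeta\|^2.\tag{4}$$

If $h_x$ is smooth, we take $\varphi=h_x$ and $\tau=0$. Our main result is the following.

**Theorem 3** *Let $a^0$ be regular, let $k\ge1$, and let $(\varphi,\tau,\|\cdot\|)$ be a smooth model of $h_x$.*

*(a) If $h_x$ and $\varphi$ are convex on $P$, then $(FRC_k)$ with $\eta=0$ has at $x$ the tolerance*
$$\varepsilon=\tau+\frac{\kappa}{k+1},\qquad\kappa=\min\Big\{\max_{i,j}\|z^i-z^j\|^2,\ \ 4\max_{\lambda\in\Lambda}\sum_i\lambda_i\|z^i\|^2\Big\}.$$

*(b) In general, let $D>0$ satisfy $\|z^i-z^j\|\le D$ for all $i,j$. Then $(FRC_k)$ with $\eta=\tau+\frac{D^2}{2(k+1)}$ has at $x$ the tolerance*
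$$\varepsilon=2\tau+3D^2\sqrt{\frac{\ln K}{k+1}}.$$

**Proof:** Put $s=k+1$. By Lemma A.1, inequality (2) can be satisfied by some $v^\alpha$ if and only if
$$g_x(\zeta)+(w^\alpha)^T\zeta+\delta^*(r^\alpha|\Lambda)\le0\qquad\forall\zeta\in Z.\tag{5}$$
For a list of indices $i_1,\dots,i_s$, let $\beta\in I_s$ count how often each index occurs. Put $y^j=z^{i_j}$ and $\alpha(j)=\beta-e^{i_j}$. Then $\zeta^\beta$ is the mean of the $y^j$, and (3) reads
$$h_x(\zeta^\beta)+\eta\le\frac1s\sum_{j=1}^s\Big((w^{\alpha(j)})^Ty^j+r^{\alpha(j)}_{i_j}\Big).\tag{6}$$

*Safety.* Suppose that (2) and (3) hold, and let $\zeta\in Z$ with $g_x(\zeta)>-\infty$. By (1), $\zeta=\sum_i\lambda_iz^i$ for some $\lambda\in\Lambda$. Draw $i_1,\dots,i_s$ independently from $\lambda$. Since $i_j$ is independent of $\alpha(j)$, taking expectations in (6) and using (5) gives
$$\mathbb E\,h_x(\zeta^\beta)+\eta\le\frac1s\sum_j\mathbb E\big[(w^{\alpha(j)})^T\zeta+(r^{\alpha(j)})^T\lambda\big]\le-g_x(\zeta).$$
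It remains to show that the left side is at least $h_x(\zeta)$. In case (a) this is Jensen's inequality. In case (b), apply Lemma B.1 to the martingale $(y^1+\dots+y^j+(s-j)\zeta)/s$, $j=0,\dots,s$. Its increments have seminorm at most $D/s$, so
$$\mathbb E\,h_x(\zeta^\beta)\ge\mathbb E\,\varphi(\zeta^\beta)\ge\varphi(\zeta)-\frac{D^2}{2s}\ge h_x(\zeta)-\eta.$$

*Solvability in case (a).* Let $F(x)\le-\varepsilon$. There is a vector $c\ge0$ with
$$\|z^i-z^j\|^2\le c_i+c_j\quad\forall i,j,\qquad 2\delta^*(c|\Lambda)=\kappa.$$
Indeed, one of the choices $c_i=\frac12\max_{j,l}\|z^j-z^l\|^2$ and $c_i=2\|z^i\|^2$ has these properties. Let $T_\alpha$ be the tangent affine function of $\varphi$ at $\zeta^\alpha$, and set
$$w^\alpha=\nabla\varphi(\zeta^\alpha),\qquad r^\alpha_i=T_\alpha(0)+\tau+2c_i/s.$$
The left side of (5) then equals $g_x(\zeta)+T_\alpha(\zeta)+\varepsilon$. Since $T_\alpha\le\varphi\le h_x$ on $P$, (5) holds.

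To verify (6), write $b=\zeta^\beta$, $b^j=\zeta^{\alpha(j)}$, $d^j=b-b^j$ and $\bar c=\frac1s\sum_jc_{i_j}$. Then $y^j-b^j=sd^j$ and $\sum_jd^j=0$. As $b^j$ is the mean of the $y^l$ with $l\ne j$,
$$\frac1s\sum_j\|d^j\|^2\le\frac1{s^3k}\sum_j\sum_{l\ne j}\|y^j-y^l\|^2\le\frac{2\bar c}{s^2}.$$
Using (4) first at $b^j$ and then at $b$, we obtain
$$\begin{aligned}
T_{\alpha(j)}(y^j)&=\varphi(b^j)+s\nabla\varphi(b^j)^Td^j\\
&\ge\varphi(b)-k\big(\varphi(b^j)-\varphi(b)\big)-\tfrac s2\|d^j\|^2\\
&\ge\varphi(b)+k\nabla\varphi(b)^Td^j-\tfrac{k+s}2\|d^j\|^2.
\end{aligned}$$
The linear terms cancel when we average over $j$. Hence $\frac1s\sum_jT_{\alpha(j)}(y^j)\ge\varphi(b)-2\bar c/s$. The right side of (6) is therefore at least $\varphi(b)+\tau\ge h_x(b)$.

*Solvability in case (b).* Let $F(x)\le-\varepsilon$. Let $\psi$ equal $-g_x$ on $Z$ and $+\infty$ elsewhere. This is a proper convex function, so the set $\mathcal L$ of its affine minorants is nonempty and convex. Their supremum $\bar\psi$ is the largest lower semicontinuous function below $\psi$ [20, Section 7 and Theorem 12.1]. The function equal to $\varphi+\varepsilon$ on $P$ and to $+\infty$ elsewhere is lower semicontinuous and lies below $\psi$. Thus
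$$\bar\psi\ge\varphi+\varepsilon\quad\text{on }P.\tag{7}$$

Given $\ell_\alpha\in\mathcal L$ for $\alpha\in I_k$, the choice $w^\alpha=\nabla\ell_\alpha$, $r_i^\alpha=\ell_\alpha(0)$ satisfies (5). Consider the residuals of (3), left side minus right side, for all such choices. They form a convex subset of $\mathbb R^{I_{k+1}}$. Suppose that it misses the nonpositive orthant. By separation, there is a probability distribution $\pi$ on $I_{k+1}$ under which every residual vector has nonnegative mean.

Draw $\beta$ from $\pi$, and list its indices in uniformly random order. The resulting sequence $i_1,\dots,i_s$ is exchangeable. Put $\xi^t=\mathbb E[y^s\mid i_1,\dots,i_t]$ for $0\le t\le k$. By exchangeability, $\xi^k$ depends only on $\alpha(s)$, and the $s$ terms in (6) have the same expectation. Therefore
$$\mathbb E\,h_x(\zeta^\beta)+\eta\ge\mathbb E\,\ell_{\alpha(s)}(y^s)=\mathbb E\,\ell_{\alpha(s)}(\xi^k).$$
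Take the supremum over each $\ell_\alpha$ separately, and then use Jensen's inequality and (7). For every $t\le k$ this gives
$$\mathbb E\,\varphi(\zeta^\beta)+\tau+\eta\ge\mathbb E\,\bar\psi(\xi^k)\ge\mathbb E\,\bar\psi(\xi^t)\ge\mathbb E\,\varphi(\xi^t)+\varepsilon.$$
With the stated values of $\eta$ and $\varepsilon$, this contradicts Lemma B.2. □

The next corollary uses the standard exponential smoothing of a maximum [18].

**Corollary 4** *Let $a^0$ be regular and let $h_x$ be convex on $P$. Let $\ell_1,\dots,\ell_N$ be affine functions, each varying by at most $G$ on $P$, with $\max_j\ell_j\le h_x\le\max_j\ell_j+\tau_0$ on $P$. Then $(FRC_k)$ with $\eta=0$ has tolerance $\tau_0+2G\sqrt{\ln N/(k+1)}$ at $x$.*

**Proof:** If $N=1$ or $G=0$, use an affine $\varphi$ and the zero seminorm. Otherwise take the convex function $\varphi=\theta^{-1}\ln\big(\frac1N\sum_je^{\theta\ell_j}\big)$ and $\tau=\tau_0+\theta^{-1}\ln N$. The second derivative of $\varphi$ along $d$ is $\theta$ times a variance of the numbers $\nabla\ell_j^Td$. So (4) holds with $\|d\|=\sqrt\theta\max_j|\nabla\ell_j^Td|$, and $\kappa\le\theta G^2$. Apply Theorem 3(a) with $\theta=\sqrt{(k+1)\ln N}/G$. □

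We add some remarks on Theorem 3.

1. For $h=0$, take $\varphi=0$, $\tau=0$ and the zero seminorm. The tolerance is zero, the proof gives $w^\alpha=0$ and $r^\alpha=0$, and each inequality (2) becomes the counterpart $(FRC)$ of [4].

2. The computations for $Z$, $g$ and $h$ are separate. The support functions and conjugates are those needed in [4]. No conjugate or derivative of $h$ is required.

3. Suppose that $\mathrm{dom}\,g(\cdot,x)$ does not depend on $x$, that $g(a,\cdot)$ is convex for $a$ in this domain, and that $h(a,\cdot)$ is convex for $a\in a^0+AP$. Then $(FRC_k)$ is jointly convex in all its variables, because $-g_*$ is a supremum of jointly convex functions.

4. The function $\varphi$ and the seminorm may depend on $x$, and they do not occur in the system. In case (a) no constant has to be known. In case (b) one needs values of $\tau$ and $D$ that are valid for all decisions considered.

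5. If $h$ is jointly continuous and $x$ ranges over a compact set, polynomial approximation gives smooth models with any $\tau>0$ and a common $D$. Every positive tolerance is then reached at some level.

## 3 Computing the tolerance

In the examples below, $g$ is any concave term for which $a^0$ is regular.

### 3.1 Convex uncertainty

**Example 5 Uncertain probabilities.** Let $U\subset\Delta_K$ be any closed convex set, for instance a $\phi$-divergence region. Take $A=I$ and $z^i=e^i-a^0$. Let $h$ be convex and $C^2$ in $a$, with $|\partial^2h/\partial a_i\partial a_j|\le\mu$ on $\Delta_K$. The seminorm $\sqrt\mu\|\cdot\|_1$ gives the tolerance $4\mu/(k+1)$, independently of $K$. □

**Example 6 Implementation error.** Let $h_x(\zeta)=H(x+\zeta)$, where $H$ is convex and $C^2$ and the diagonal entries of its Hessian are bounded by $\mu_1,\dots,\mu_L>0$. Since the Hessian is positive semidefinite, (4) holds with $\|d\|=\sum_l\sqrt{\mu_l}|d_l|$. If $\|\zeta\|\le\rho$ on $Z$, the $2L$ points $\pm\rho e^l/\sqrt{\mu_l}$ give the tolerance $4\rho^2/(k+1)$. □

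**Example 7 Regions inside an ellipsoid.** Let $Z$ lie in the Euclidean unit ball. By Kashin's theorem [14], there are an absolute constant $C$ and two orthonormal bases $u^1,\dots,u^L$ and $u^{L+1},\dots,u^{2L}$ such that every point of the ball equals $\sum_jt_ju^j$ with $|t_j|\le C/\sqrt L$. Take the $4L$ points $\pm2C\sqrt L\,u^j$. Let $\Lambda$ consist of the probability vectors that give mass $1/(2L)$ to each opposite pair. Then (1) holds.

If $0\preceq\nabla^2h_x\preceq Q(x)$ on $P$, use $\|d\|^2=d^TQ(x)d$. For all $\lambda\in\Lambda$ we have $\sum_i\lambda_i\|z^i\|^2=4C^2\,\mathrm{tr}\,Q(x)$, so $\kappa\le16C^2\,\mathrm{tr}\,Q(x)$.

For the conic quadratic term $h_x(\zeta)=\|B(x)\zeta+b(x)\|_2$, take $\varphi=\sqrt{h_x^2+\tau^2}-\tau$. Its Hessian lies between $0$ and $B(x)^TB(x)/\tau$. Optimizing over $\tau$ gives the tolerance $8C\|B(x)\|_F/\sqrt{k+1}$. □

**Example 8 Geometric programming.** Let $h_x=\ln\sum_je^{\ell_j(\cdot,x)}$, where each $\ell_j(\cdot,x)$ is affine and varies by at most $G$ on $P$. The computation in Corollary 4 with $\theta=1$ gives $\kappa\le G^2$ for $\varphi=h_x$. The tolerance is $G^2/(k+1)$, whatever the number of terms. □

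### 3.2 Nonconvex uncertainty

**Example 9 Polynomials.** Let $h_x$ be a polynomial of degree $d$ with $|h_x|\le R$ on $P$, where $R>0$. Markov's inequality on the segment from $\zeta$ to $\zeta'$ gives $|\nabla h_x(\zeta)^T(\zeta'-\zeta)|\le2d^2R$. Hence the derivative along any $u\in P-P$ is bounded on $P$ by $4d^2R$. Repeating the argument bounds the second derivative by $D^2=16d^4R$. So (4) holds for $D$ times the gauge of $P-P$, extended from its linear span by projection, and Theorem 3(b) applies. □

| Term $h$ | Tolerance of $(FRC_k)$ |
|---|---|
| affine in $a$ | $0$ |
| convex and smooth | $\kappa/(k+1)$ |
| log-sum-exp (Example 8) | $G^2/(k+1)$ |
| conic quadratic (Example 7) | $8C\Vert B(x)\Vert_F/\sqrt{k+1}$ |
| maximum of $N$ affine functions (Corollary 4) | $2G\sqrt{\ln N/(k+1)}$ |
| smooth | $3D^2\sqrt{\ln K/(k+1)}$ |
| polynomial (Example 9) | $48d^4R\sqrt{\ln K/(k+1)}$ |

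Table 1: Tolerances for several nonconcave terms. The last two rows use the margin of Theorem 3(b).

## 4 Complexity results

The system $(FRC_k)$ has at most $2|I_{k+1}|\le2K^{k+1}$ inequalities. We now ask whether another extension of [4] could be much smaller. In this section $A=I$, the decision $x$ is fixed, and we omit $x$ from the notation.

**Definition 10** *Fix $h$, $U$ and $a^0$. A* counterpart with $M$ calls *is a condition on auxiliary variables, among them $v^1,\dots,v^M\in\mathbb R^m$, and on $M$ values, the $j$th of which is $g_*(v^j)$ or $g(v^j)$. The condition may depend on $h$ and $U$ in any way, but it depends on $g$ only through these values. It has tolerance $\varepsilon$ if Definition 1 holds for every concave $g$ for which $a^0$ is regular.*

The condition need not be convex or computable. The counterpart of [4] makes one call, and $(FRC_k)$ makes $|I_k|$ calls. The next lemma is an adversary argument in the style of [17].

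**Lemma 11** *Suppose that a counterpart with $M$ calls has tolerance $\varepsilon$. Let $\psi:U\to\mathbb R$ be convex, with a subgradient at every point of $U$, and let $\psi\ge h+\varepsilon$. Then there are affine functions $\ell_1,\dots,\ell_M$ with $h\le\max_j\ell_j\le\psi$ on $U$.*

**Proof:** Let $g=-\psi$ on $U$ and $g=-\infty$ elsewhere. Then $a^0$ is regular and $F\le-\varepsilon$, so the counterpart has a solution. To each call we assign an affine minorant $\ell_j$ of $\psi$ on $U$:

- for $g_*(v^j)$, take $\ell_j(a)=g_*(v^j)-a^Tv^j$;
- for $g(v^j)$ with $v^j\in U$, take a minorant that touches $\psi$ at $v^j$;
- for $g(v^j)$ with $v^j\notin U$, take any affine minorant.

Let $\tilde g=-\max_j\ell_j$ on $U$ and $\tilde g=-\infty$ elsewhere. Since $\ell_j\le-\tilde g\le\psi$ on $U$, every call has the same value for $\tilde g$ as for $g$. The solution is therefore also a solution for $\tilde g$, and safety gives $\tilde g+h\le0$ on $U$. □

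In particular, let $h(a)=\|a\|_2^2$ and let $U$ have more than one point. Taking $\psi=h$ shows that no counterpart with finitely many calls is exact.

**Lemma 12** *Let $h$ be a quadratic form, possibly indefinite. Let $U=\mathrm{conv}\{b^1,\dots,b^N\}$, where $N\ge2$ and $h(b^i-b^j)>4\varepsilon$ for $i\ne j$. Then every counterpart with tolerance $\varepsilon$ makes at least $N$ calls.*

**Proof:** Let $\gamma=\min_{i\ne j}h(b^i-b^j)$. For $p\in\Delta_N$,
$$\sum_ip_ih(b^i)-h\Big(\sum_ip_ib^i\Big)=\sum_{i<j}p_ip_jh(b^i-b^j)\ge\frac\gamma2(1-\|p\|_2^2).$$
Hence the convex function
$$\psi(a)=\varepsilon+\min\Big\{\sum_ip_ih(b^i)-\frac\gamma2(1-\|p\|_2^2)\ \Big|\ p\in\Delta_N,\ \sum_ip_ib^i=a\Big\}$$
satisfies $\psi\ge h+\varepsilon$ on $U$. The Lagrange multipliers of this convex quadratic program provide subgradients.

At the midpoint of $b^i$ and $b^j$, the value of $\psi$ is at most $\frac12(h(b^i)+h(b^j))+\varepsilon-\gamma/4$, which is less than $\frac12(h(b^i)+h(b^j))$. So an affine minorant of $\psi$ can be at least $h$ at only one of the points $b^i$. Now apply Lemma 11. □

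**Theorem 13** *There is an absolute constant $c>0$ with the following properties, where $z^i=e^i-a^0$.*

*(a) Let $K\ge2$, $0<\varepsilon\le1/16$ and $h(a)=\|a\|_2^2$. Theorem 3(a) gives tolerance $\varepsilon$ for $k+1=\lceil4/\varepsilon\rceil$. For some $U\subset\Delta_K$, every counterpart with tolerance $\varepsilon$ makes at least $|I_{k+1}|^c$ calls.*

*(b) Let $0<\varepsilon\le1/128$, and let $K$ be sufficiently large in terms of $\varepsilon$. There are a region $U\subset\Delta_K$ and a quadratic form $h$, with $\tau=0$ and $D^2=2$, such that every counterpart with tolerance $\varepsilon$ makes at least $K^{c\ln K/\varepsilon^2}$ calls. Theorem 3(b) gives this tolerance for $k+1=\lceil36\ln K/\varepsilon^2\rceil$.*

**Proof:** We use the Gilbert–Varshamov construction. For $q\ge2$ and $s\ge1$, there are $N\ge q^{s/4}$ words of length $s$ over $q$ letters, any two of which differ in more than $s/8$ positions. They can be chosen greedily, since a Hamming ball of radius $s/8$ contains at most $2^{0.55s}q^{s/8}\le q^{3s/4}$ words.

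(a) The seminorm $\sqrt2\|\cdot\|_2$ gives $\kappa\le4$, which proves the first assertion. Put $n=k+1\le5/\varepsilon$.

Suppose first that $s:=\lfloor1/(16\varepsilon)\rfloor\le K/2$, and let $q=\lfloor K/s\rfloor$. Form $s$ disjoint blocks of $q$ coordinates. A word selects one coordinate in each block, and we give each selected coordinate mass $1/s$. The resulting points have squared distances greater than $1/(4s)\ge4\varepsilon$. Since $s\le n\le160s$,
$$|I_n|\le\big(e(1+K/n)\big)^n\le\big(e(1+2q)\big)^{160s}\le q^{640s}.$$

Otherwise let $s=\lfloor K/2\rfloor$ and $q=1+\lfloor(16\varepsilon s)^{-1/2}\rfloor\ge2$. Form $s$ disjoint pairs of coordinates, and encode the letter $j\in\{0,\dots,q-1\}$ by the masses $(j,q-1-j)/(s(q-1))$. The squared distances exceed $1/(4s(q-1)^2)\ge4\varepsilon$. Since $s\le K-1\le2s$ and $n/s\le80q^2$,
$$|I_n|\le\big(e(1+n/(K-1))\big)^{K-1}\le\big(e(1+80q^2)\big)^{2s}\le q^{20s}.$$
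In both cases $N\ge|I_n|^{1/2560}$, and Lemma 12 applies.

(b) Put $R=\lfloor K/2\rfloor$, $d=\lfloor1/(128\varepsilon)\rfloor$ and $\theta=1/d$. Let $s$ be the largest multiple of $2d$ not exceeding $d^2(\ln R)/4$. Let $Y$ be an $R\times R$ matrix of independent uniform signs. For a set $S$ of $s$ rows, let $T(S)$ be the set of columns whose entries in $S$ sum to $\theta s$.

By the method of types [11, Theorem 11.1.4], a column lies in $T(S)$ with probability at least $e^{-sJ}/(s+1)$. Here $J\le\theta^2$ is the relative entropy of a coin with bias $(1+\theta)/2$ with respect to a fair coin. The probability is thus at least $R^{-1/4}/(s+1)$. For large $R$, Chernoff's bound gives $|T(S)|\ge\sqrt R$, except with probability at most $e^{-\sqrt R/4}$.

Conditionally on $T(S)$, its columns are independent. Their $i$th entries have mean $\theta$ if $i\in S$, and mean $0$ otherwise. If $|T(S)|\ge\sqrt R$, Hoeffding's inequality shows that the average of row $i$ over $T(S)$ deviates from this mean by more than $\theta/4$ with probability at most $2e^{-\theta^2\sqrt R/32}$. For fixed $\varepsilon$ there are at most $R^{s+1}=e^{O(\ln^2R)}$ pairs $(S,i)$. So for large $R$ we can fix $Y$ such that
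$$\|Y\mu^S-\theta\mathbf 1^S\|_\infty\le\theta/4\qquad\text{for all }S,$$
where $\mu^S$ is the uniform distribution on $T(S)$ and $\mathbf 1^S$ is the indicator vector of $S$.

Let $h(a)=(a')^TYa''$, where $a'$ and $a''$ are the first and second groups of $R$ coordinates. Then $|h(u)|\le\|u\|_1^2/4$ for all $u$. So (4) holds with $\|\cdot\|_1/\sqrt2$, and $D^2=2$. Put $b^S=\frac12(\mathbf 1^S/s,\mu^S)$, with a zero appended if $K$ is odd. For $u=(\mathbf 1^S-\mathbf 1^{S'})/s$,
$$h(b^S-b^{S'})=\tfrac14u^TY(\mu^S-\mu^{S'})\ge\tfrac14\big(\theta-\tfrac\theta2\big)\|u\|_1=\tfrac\theta8\|u\|_1.$$
Words over $q=\lfloor R/s\rfloor$ letters give, as in (a), at least $q^{s/4}$ sets with $\|u\|_1>1/4$ for every pair. For these sets the last expression exceeds $\theta/32\ge4\varepsilon$. For large $K$ we have $q\ge\sqrt K$ and $s\ge d^2(\ln K)/8$, while $d\ge1/(256\varepsilon)$. Lemma 12 completes the proof. □

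Theorem 13 concerns the worst $h$. The next result compares $(FRC_k)$ with a counterpart designed for one given convex $h$ on the whole polytope $P$.

**Theorem 14** *Let $h:\mathbb R^m\to\mathbb R$ be convex, let $0\in\mathrm{ri}(P)$, and let $y^T(z^i-z^j)\le G$ for all $i,j$ and all subgradients $y$ of $h$ at points of $a^0+P$. Suppose that for $Z=P$ some counterpart with $M$ calls has tolerance $\varepsilon>0$. Then for every region $Z\subset P$ and every concave $g$ for which $a^0$ is regular, $(FRC_k)$ with $\eta=0$ has tolerance*
$$\varepsilon+2G\sqrt{\ln M/(k+1)}.$$
*In particular, it reaches tolerance $2\varepsilon$ with at most $2K^2M^{4G^2\ln K/\varepsilon^2}$ inequalities.*

**Proof:** Apply Lemma 11 with $\psi=h+\varepsilon$, and subtract $\varepsilon$ from the resulting functions. This gives $\max_j\ell_j\le h\le\max_j\ell_j+\varepsilon$ on $a^0+P$. Let $b$ minimize $h-\ell_j$ on this set. There is a subgradient $y$ of $h$ at $b$ with $(y-\nabla\ell_j)^T(a-b)\ge0$ on $a^0+P$. The tangent $h(b)+y^T(a-b)$ then lies between $\ell_j$ and $h$ on this set, and it varies there by at most $G$. Replace each $\ell_j$ by this tangent and apply Corollary 4. For the last assertion, take $k+1=\max\{2,\lceil4G^2\ln M/\varepsilon^2\rceil\}$. □

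Finally, the exponent $1/\varepsilon$ persists outside Definition 10 under a standard complexity assumption. We use the bounded-occurrence form of the Gap Exponential Time Hypothesis (Gap-ETH) [12, 16]. It asserts that there are $\gamma,\sigma>0$ and $B$ with the following property. For 3-CNF formulas in $\nu$ variables, each occurring in at most $B$ clauses, no $O(2^{\sigma\nu})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma\nu$ clauses. The encoding by partial assignments used below is standard; compare [1].

**Proposition 15** *Assume Gap-ETH. There is $c>0$ such that, for every sufficiently small fixed rational $\varepsilon>0$, no $O(K^{c/\varepsilon})$-time algorithm distinguishes $F\le-\varepsilon$ from $F>0$. This holds even if $g$ is constant, $h(a)=\|a\|_2^2$, and $U$ is $\Delta_K$ cut by $O(\ln K)$ explicit linear constraints.*

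**Proof:** Let $s=\lfloor\gamma/(12B\varepsilon)\rfloor$. Split the variables into $s$ blocks of size $\lceil\nu/s\rceil\le2\nu/s$, adding dummy variables if necessary. Introduce one coordinate for each assignment of each block, so that $K=s2^{\lceil\nu/s\rceil}$. Require $sa$ to be a probability vector on each block. For each clause, require the probabilities of its three literals to sum to at least $1$. The uniform vector satisfies these constraints.

A satisfying assignment gives a point with $\|a\|_2^2=1/s$. Suppose instead that every assignment violates $\gamma\nu$ clauses, and let $a\in U$. Call a block *pure* if one of its assignments has probability greater than $2/3$. Choose that assignment in each pure block, and any assignment in the others. Every violated clause meets an impure block, so at least $\gamma s/(2B)$ blocks are impure. Each of these contributes at most $2/(3s^2)$ to $\|a\|_2^2$. Hence
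$$\|a\|_2^2\le\frac1s-\frac{\gamma}{6Bs}\le\frac1s-2\varepsilon.$$
Take $g=\varepsilon-1/s$ and $c=\sigma\gamma/(24B)$. Then $K^{c/\varepsilon}=O(2^{\sigma\nu})$, and for small $\varepsilon$ the instance can be built within the same time. □

## A Fenchel duality

Theorem 2 of [4] states the following. If $g(\cdot,x)$ is concave and $a^0$ is regular, then $g(a,x)\le0$ for all $a\in U$ if and only if some $v$ satisfies
$$(FRC)\qquad(a^0)^Tv+\delta^*(A^Tv|Z)-g_*(v,x)\le0.$$

**Lemma A.1** *Let $a^0$ be regular, $w\in\mathbb R^L$ and $t\in\mathbb R$. Then $g_x(\zeta)+w^T\zeta+t\le0$ on $Z$ if and only if some $v$ satisfies*
$$(a^0)^Tv+\delta^*(A^Tv+w|Z)+t-g_*(v,x)\le0.$$

**Proof:** Apply the quoted theorem to $g(a,x)+w^Ta'+t$, with uncertain vector $(a,a')=(a^0+A\zeta,\zeta)$. The nominal vector $(a^0,0)$ is regular. The conjugate at $(v,v')$ equals $g_*(v,x)-t$ if $v'=w$, and $-\infty$ otherwise. □

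## B Sampling inequalities

In this appendix $\varphi$ satisfies (4), and all probability spaces are finite.

**Lemma B.1** *If $X_0,\dots,X_q$ is a martingale with values in $P$, then*
$$|\mathbb E\,\varphi(X_q)-\mathbb E\,\varphi(X_0)|\le\tfrac12\sum_{j=1}^q\mathbb E\|X_j-X_{j-1}\|^2.$$

**Proof:** Apply (4) to each step. The terms $\nabla\varphi(X_{j-1})^T(X_j-X_{j-1})$ have mean zero. □

**Lemma B.2** *Let $s,K\ge2$, and let $D>0$ bound all $\|z^i-z^j\|$. Let $i_1,\dots,i_s$ be exchangeable indices. Put $y^j=z^{i_j}$, $Y_j=(y^1+\dots+y^j)/j$ and $\xi^t=\mathbb E[y^s\mid i_1,\dots,i_t]$. Then for some $t\in\{0,\dots,s-1\}$,*
$$\mathbb E\,\varphi(Y_s)-\mathbb E\,\varphi(\xi^t)+\frac{D^2}{2s}<3D^2\sqrt{\frac{\ln K}{s}}.\tag{8}$$

**Proof:** For $t<s$, let $p^t$ be the conditional distribution of $i_s$ given $i_1,\dots,i_t$. It is also the conditional distribution of each $i_j$ with $j>t$. Let $H_t\in[0,\ln K]$ be its expected entropy. Since $p^t$ is a martingale, the expected relative entropy of $p^t$ with respect to $p^{t-1}$ equals $H_{t-1}-H_t\ge0$. Pinsker's inequality [11] bounds the squared $\ell_1$-distance by twice the relative entropy. Since $\|\xi^t-\xi^{t-1}\|\le\frac D2\|p^t-p^{t-1}\|_1$, we get
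$$\mathbb E\|\xi^t-\xi^{t-1}\|^2\le\tfrac{D^2}2(H_{t-1}-H_t).\tag{9}$$

Let $q\ge1$ and $t+q\le s$. Consider the martingale
$$X_j=\mathbb E\big[(y^{t+1}+\dots+y^{t+q})/q\mid i_1,\dots,i_{t+j}\big],\qquad j=0,\dots,q.$$
It starts at $\xi^t$, and $X_q$ has the distribution of $Y_q$. Its increments are
$$X_j-X_{j-1}=\frac{y^{t+j}-\xi^{t+j-1}}q+\frac{q-j}q(\xi^{t+j}-\xi^{t+j-1}),$$
where the second term is absent for $j=q$. Lemma B.1, inequality (9) and $\frac12\|u+u'\|^2\le\|u\|^2+\|u'\|^2$ give
$$\mathbb E\,\varphi(Y_q)-\mathbb E\,\varphi(\xi^t)\le\frac{D^2}q+\frac{D^2}2(H_t-H_{t+q-1}).$$

By exchangeability, $Y_s,Y_{s-1},\dots,Y_q$ is also a martingale. Its increments $Y_{j-1}-Y_j=(Y_{j-1}-y^j)/j$ have seminorm at most $D/j$. Hence
$$\mathbb E\,\varphi(Y_s)-\mathbb E\,\varphi(Y_q)\le\frac{D^2}2\sum_{j=q+1}^s\frac1{j^2}\le\frac{D^2}{2q}-\frac{D^2}{2s}.$$
The left side of (8) is therefore at most
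$$\frac{3D^2}{2q}+\frac{D^2}2(H_t-H_{t+q-1}).\tag{10}$$

Put $\rho=\sqrt{s/\ln K}$. If $\rho\le1$, take $q=1$ and $t=0$. Then (10) equals $3D^2/2<3D^2/\rho$.

If $\rho>1$, take $q=\lceil\rho\rceil\le2\rho$. Since $s\ln K\ge1$, we have $\rho\le s$ and hence $q\le s$. There are $\lfloor s/q\rfloor\ge s/(2q)$ admissible values $t=0,q,2q,\dots$, and their entropy differences in (10) sum to at most $\ln K$. For one of them the difference is at most $2q/\rho^2$. With $u=q/\rho\in[1,2]$, expression (10) is then at most
$$\frac{D^2}\rho\Big(\frac3{2u}+u\Big)\le\frac{11D^2}{4\rho}<\frac{3D^2}\rho.\qquad\square$$
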